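# The Cost of Target Movement in Large Margin Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear classification when the target moves, and ask how many mistakes one unit of movement must cost. In the known bounds for Perceptron-type algorithms, this cost grows linearly with the norm bound $B$ on the target. We show that the optimal cost stops growing with $B$, and determine its limiting value up to universal constants for every norm on $\mathbb R^n$ and every symmetric convex set of instances. It is given by the smallest moment of inertia of a convex body that contains the unit ball. Up to constants, it is also the least error with which linear queries can be answered under pure differential privacy. For the $p$-norm setting with instances of norm $X$ and margin $\mu$, the cost is $\Theta(\sqrt nX/\mu)$ for all $2\le p\le\infty$, in place of $(p-1)BX^2/\mu^2$. A polynomial-time algorithm attains the optimal order for each fixed finite $p$, and for the Euclidean norm with any set of instances.

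## 1 Introduction

Suppose that a learner receives instances $x_1,x_2,\ldots\in\mathbb R^n$ one at a time, and must guess each label $y_t\in\{-1,+1\}$ before seeing it. The labels are explained by a target vector $u_t$ with margin $\mu$, in the sense that $y_tu_t\cdot x_t\ge\mu$ apart from a total hinge loss $K$. The target may change between trials, but it travels a total distance of at most $D$.

Kivinen, Smola and Williamson [12] analysed this problem for instances with $\|x_t\|_p\le X$ and targets with $\|u_t\|_q\le B$, where $p\ge2$ and $1/p+1/q=1$. They showed that a version of the algorithm ALMA makes
$$O\bigl(K/\mu+(p-1)X^2(B^2+BD)/\mu^2\bigr)\tag{1}$$
mistakes. Thus, as they expected, each unit of movement is charged a fixed number of mistakes. The charge is proportional to $B$, so a step is more expensive when it may be taken far from the origin. This leaves a basic question open: *what is the true cost of a unit of movement, and which feature of the problem determines it?*

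Tracking was studied earlier by Auer and Warmuth [2] for disjunctions, by Herbster and Warmuth [10] for regression, and by Mesterharm [20] for Winnow. Cavallanti et al. [7] analysed a shifting Perceptron. Moroshko and Crammer [21] gave a second-order algorithm, whose bound involves squared step lengths and the values $(u_t\cdot x_t)^2$. Sakaue et al. [23] proved that linear dependence on loss and distance is optimal for a wide family of problems, with the size of the domain absorbed in the constants. For a fixed target, cutting-plane methods make the dependence on $B$ logarithmic [19]. Discretising the target and tracking the best expert [16] gives a cost per unit movement of about $nX/\mu$.

The closest recent result is due to Li et al. [14]. They determine, up to logarithmic factors, the dynamic regret for exp-concave losses with Euclidean path length, and a movement coefficient of order $\sqrt n$ appears in their analysis. Their bound depends on the curvature of the loss. The hinge loss has no curvature, and that of the logistic loss decays exponentially with $B$.

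In this paper we answer the question for every norm and every symmetric convex instance set. We define a geometric quantity $\Gamma$ and prove that the optimal cost per unit movement is $\Theta(\Gamma/\mu)$ once $B$ exceeds a constant times $n\mu/\Gamma$. The constants are universal, and no logarithmic factor is lost. In the setting of (1) we have $\Gamma=\Theta(\sqrt nX)$, and for each fixed finite $p$ we obtain the optimal mistake bound jointly in $n$, $B$, $D$ and $K$.

The upper bound comes from a potential that measures how much information a noisy copy of the target can carry. The lower bound comes from an adversary that keeps the target moving between trials. The usual construction, in which the target jumps and then waits to be learnt, can fall short by an unbounded factor.

Together the two bounds identify the cost of movement with the optimal error of pure differential privacy for linear queries, a problem whose geometry was first studied by Hardt and Talwar [9]. For fixed targets, online learnability is equivalent to learnability under approximate privacy [1], but pure privacy is strictly more demanding [8].

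Section 2 fixes the model and defines $\Gamma$. Section 3 presents two algorithms, a general one and an efficient one. The upper and lower bounds are proved in Section 4. In Section 5 we evaluate $\Gamma$ and draw some consequences.

## 2 Basic Setting

Let $n\ge2$. A *body* is a compact convex subset of $\mathbb R^n$ that is symmetric about the origin and has nonempty interior. We write $\|\cdot\|_L$ for the norm whose unit ball is the body $L$. Targets are measured in a fixed norm $\|\cdot\|$, with unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. Lipschitz constants always refer to $\|\cdot\|$. Instances come from a body $\mathcal X$, and $X=\max_{x\in\mathcal X}\|x\|_*$.

From now on we take $\mu=1$. For a general margin, replace $B,D,K$ by $B/\mu,D/\mu,K/\mu$. The *hinge loss* and the *ramp loss* are
$$\ell(u,x,y)=\max\{0,1-yu\cdot x\},\qquad \bar\ell(u,x,y)=\min\{2,\ell(u,x,y)\}=1-y\varphi(u\cdot x),$$
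where $\varphi$ clips its argument to $[-1,1]$. For a comparison sequence $U=(u_1,\ldots,u_T)$, let $\mathrm{Loss}(U)$ and $\mathrm{Ramp}(U)$ be its cumulative losses, and let $\mathrm{Len}(U)=\sum_{t<T}\|u_{t+1}-u_t\|$. The class $\mathcal U(B,D)$ consists of the sequences with $\mathrm{Len}(U)\le D$ and $\|u_t\|\le B$ for all $t$.

We write $\mathrm{Mist}(A)$ for the number of wrong predictions of an algorithm $A$. Consider all example sequences, of any length, on which some $U\in\mathcal U(B,D)$ has $\mathrm{Loss}(U)\le K$. Let $M(B,D,K)$ be the least mistake bound that a deterministic algorithm can guarantee on them.

The quantity that governs our bounds is
$$\Gamma=n\,\inf_{L\supseteq\mathcal B}\ \max_{x\in\mathcal X}\left(\frac1{\operatorname{vol}L}\int_L(x\cdot u)^2\,du\right)^{1/2},\tag{2}$$
where the infimum is over bodies. Taking $L=\mathcal B$ gives $\Gamma\le nX$. Among sets of a given volume, a centred Euclidean ball has the least second moment. So, with $\mathcal B_2$ the Euclidean unit ball,
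$$\frac1{\operatorname{vol}L}\int_L\|u\|_2^2\,du\ \ge\ \frac n{n+2}\left(\frac{\operatorname{vol}L}{\operatorname{vol}\mathcal B_2}\right)^{2/n}.\tag{3}$$
Since $\mathcal X$ contains a Euclidean ball, this shows that $\Gamma>0$.

For a function $W:\mathbb R^n\to[0,\infty]$ that is finite somewhere, define
$$(\mathrm{Lip}_\kappa W)(u)=\inf_v\{W(v)+\kappa\|u-v\|\}.$$
This is the largest $\kappa$-Lipschitz function below $W$, and it is convex if $W$ is. We write $z\sim e^{-W}$ when $z$ has density proportional to $e^{-W}$. We use the standard facts that marginals and convolutions of log-concave densities are log-concave, and that a log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ everywhere [18].

## 3 The Algorithms

Both algorithms maintain a function $W_t$. The value $W_t(u)$ is the cost of the cheapest explanation of the past mistakes by a path that ends at $u$, so $W_t$ is a work function as used for metrical task systems [6]. Given parameters $B$ and $\kappa$, both start from
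$$W_1(u)=\kappa\max\{0,\|u\|-B\}.$$
After a correct prediction they set $W_{t+1}=W_t$. After a mistake they add a loss to $W_t$ and apply $\mathrm{Lip}_\kappa$. This last step takes the place of the projection or weight decay used in [12].

The first algorithm is the Capacity Maximising Algorithm, CAMA. It has a learning rate $0<\varepsilon<1$ and uses the distribution of a random vector $z$. We require $z$ to be *$(\kappa,\varepsilon)$-admissible*: it has a positive density with $\kappa$-Lipschitz logarithm, and $\mathbb E|x\cdot z|\le\varepsilon/2$ for all $x\in\mathcal X$.

Let $H$ denote differential entropy. For a finitely supported distribution $P$, and $u\sim P$ independent of $z$, put
$$I(P)=H(u+z)-H(z),\qquad \Psi(W)=\sup_P\{I(P)-\mathbb E_PW\}.$$
The entropies are finite, because the densities have Lipschitz logarithms and finite first moments. Here $I(P)$ is the mutual information between $u$ and $u+z$, so $\Psi(W)$ is a channel capacity with input cost $W$. The algorithm is deterministic.

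**Prediction.** Predict a label $y$ that maximises $\Psi(W_t+\varepsilon\bar\ell(\cdot,x_t,y))$.

**Update.** After a mistake, set $W_{t+1}=\mathrm{Lip}_\kappa(W_t+\varepsilon\bar\ell(\cdot,x_t,y_t))$.

For the noise we use the distribution introduced by Hardt and Talwar [9]. If $L\supseteq\mathcal B$ and $z\sim e^{-\kappa\|\cdot\|_L}$, then the log-density of $z$ is $\kappa$-Lipschitz. Polar integration gives $\mathbb E\,\kappa\|z\|_L=n$ and
$$\mathbb E(x\cdot z)^2=\frac{(n+1)(n+2)}{\kappa^2\operatorname{vol}L}\int_L(x\cdot u)^2du\le\frac{3n^2}{\kappa^2\operatorname{vol}L}\int_L(x\cdot u)^2du.\tag{4}$$
In the *standard tuning*, $\kappa=4\Gamma/\varepsilon$ and $L$ attains (2) within a factor $2/\sqrt3$. Then $\mathbb E(x\cdot z)^2\le\varepsilon^2/4$ on $\mathcal X$, so $z$ is admissible.

We do not know how to evaluate $\Psi$ efficiently. Our second algorithm, the Vote Of Regularised Minimisers Algorithm (VORMA), avoids it. It uses a regulariser $\psi=N^2/2$, where $N$ is a norm, and applies in two cases.

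**Case (E).** The norm $\|\cdot\|$ is Euclidean, and $Q$ is a positive definite matrix with $x^\top Q^{-1}x\le1$ on $\mathcal X$. Put $N(v)=(v^\top Qv)^{1/2}$, $\Lambda=\lambda_{\max}(Q)^{1/2}$ and $G=(\operatorname{tr}Q)^{1/2}$.

**Case (P).** The norm is $\|\cdot\|_q$ with $1<q\le2$. Put $\Lambda=X\sqrt{p-1}$, $N(v)=\Lambda\|v\|_q$ and $G=\Lambda\sqrt{2n}$.

In both cases $N\le\Lambda\|\cdot\|$, $X\le G$, and
$$\psi(v+w)\ge\psi(v)+\nabla\psi(v)\cdot w+\tfrac12(x\cdot w)^2\qquad(x\in\mathcal X).\tag{5}$$
In case (P), this follows from the $(q-1)$-strong convexity of $\|\cdot\|_q^2/2$ with respect to $\|\cdot\|_q$ [4].

VORMA takes $\kappa=3G$. For each centre $a\in\mathbb R^n$ it considers the regularised risk
$$V_t(a)=\min_v\{W_t(v)+\psi(a-v)\}$$
and its unique minimiser $v_t(a)$. These minimisers vote.

**Prediction.** Predict any $y$ such that $\Pr[\,y\,v_t(a)\cdot x_t\ge-0.1\,]\ge0.45$, where $a\sim e^{-V_t}$.

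**Update.** After a mistake, set $W_{t+1}=\mathrm{Lip}_\kappa(W_t+\ell(\cdot,x_t,y_t))$.

The majority label always qualifies, and the slack allows a randomised polynomial-time implementation. Unrolling the updates expresses $V_t(a)$ as a convex program in at most $nt$ variables. By (5), solving it to accuracy $1/200$ determines $v_t(a)\cdot x_t$ within $0.1$. The function $V_t$ is convex and $\kappa$-Lipschitz, with $V_t\ge V_1$ and $V_t(0)\le t$. Hence log-concave sampling [18] produces $a$ within total variation $0.01$ in polynomial time. By Hoeffding's inequality, the majority over $O(\log(t/\delta))$ samples is a qualifying label except with probability $\delta/(2t^2)$. All predictions then qualify with probability at least $1-\delta$.

## 4 Worst-Case Mistake Bounds

We begin with the bound for CAMA. It restricts only the initial position of the target, and the algorithm needs no estimate of the loss or of the distance travelled.

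**Theorem 1.** *Consider CAMA with the standard tuning. For every example sequence with instances in $\mathcal X$, and every $U$ with $\|u_1\|\le B$,*
$$\mathrm{Mist}(\mathrm{CAMA})\le\frac1{1-\varepsilon}\left(\mathrm{Ramp}(U)+\frac{4\Gamma}{\varepsilon^2}\mathrm{Len}(U)+\frac n\varepsilon\ln\Bigl(1+\frac{4\Gamma B}{\varepsilon n}\Bigr)\right).$$

We use $\Psi$ as the measure of progress. The next lemma says that allowing for movement never raises it, while each mistake lowers it by a fixed amount. Part (a) rests on the continuity of entropy under transportation, an idea we take from Polyanskiy and Wu [22].

**Lemma 1.** *Let $z$ be $(\kappa,\varepsilon)$-admissible, and let $W:\mathbb R^n\to[0,\infty]$ be finite somewhere.*

*(a) $\Psi(\mathrm{Lip}_\kappa W)\le\Psi(W)$.*

*(b) For $x\in\mathcal X$, we have $\frac12\sum_{y=\pm1}\Psi(W+\varepsilon\bar\ell(\cdot,x,y))\le\Psi(W)-\varepsilon(1-\varepsilon)$.*

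*(c) $\Psi(W_1)\le\kappa B$. With the standard tuning, $\Psi(W_1)\le n\ln(1+\kappa B/n)$.*

*Proof.* (a) Let $(u,v)$ be a finitely supported random pair independent of $z$, and let $g$ be the density of $v+z$. As $g$ is a mixture of translates of the density of $z$, its logarithm is $\kappa$-Lipschitz. Gibbs' inequality gives
$$H(u+z)\le-\mathbb E\ln g(u+z)\le H(v+z)+\kappa\,\mathbb E\|u-v\|.\tag{6}$$
Given $P$ and $\delta>0$, choose for each atom $u$ a point $v$ with $W(v)+\kappa\|u-v\|\le\mathrm{Lip}_\kappa W(u)+\delta$. Let $P'$ be the distribution of $v$. By (6),
$$I(P)-\mathbb E_P\mathrm{Lip}_\kappa W\le I(P')-\mathbb E_{P'}W+\delta\le\Psi(W)+\delta.$$

(b) Take finitely supported $P_{+1}$ and $P_{-1}$ on whose atoms $W$ is finite, and let $P$ be their average. Draw $y$ uniformly and then $u\sim P_y$. Let $g_y$ be the density of $u+z$ given $y$, let $g=(g_{+1}+g_{-1})/2$, and put $\tau=\frac12\int|g_{+1}-g_{-1}|$. Each $g_y$ is at total variation distance $\tau/2$ from $g$. By Pinsker's inequality,
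$$I(P)-\tfrac12\sum_yI(P_y)=\tfrac12\sum_y\mathrm{KL}(g_y\,\|\,g)\ge\tau^2/2.$$
Since $\varphi$ is 1-Lipschitz and $|\varphi|\le1$,
$$\mathbb E\,y\varphi(x\cdot u)\le\mathbb E\,y\varphi(x\cdot(u+z))+\varepsilon/2\le\tau+\varepsilon/2.$$
Therefore
$$\tfrac12\sum_y\Bigl(I(P_y)-\mathbb E_{P_y}\bigl[W+\varepsilon\bar\ell(\cdot,x,y)\bigr]\Bigr)\le\Psi(W)-\frac{\tau^2}2-\varepsilon\Bigl(1-\tau-\frac\varepsilon2\Bigr).$$
Now use $\varepsilon\tau-\tau^2/2\le\varepsilon^2/2$ and take suprema over $P_{+1}$ and $P_{-1}$.

(c) The function $W_1$ is $\mathrm{Lip}_\kappa$ of the function that is $0$ on $B\mathcal B$ and infinite elsewhere. By (a), it suffices to bound $I(P)$ for $P$ supported in $B\mathcal B$. Inequality (6) with $v=0$ gives $I(P)\le\kappa B$.

For the standard tuning, let $Z=\int e^{-\kappa\|v\|_L}dv$, so that $H(z)=\ln Z+n$. Put $s=1+\kappa B/n$. Gibbs' inequality with the density $e^{-\kappa\|v\|_L/s}/(s^nZ)$ gives
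$$H(u+z)\le\ln Z+n\ln s+(\kappa B+n)/s=H(z)+n\ln s.\qquad\square$$

*Proof of Theorem 1.* At a mistake, the true label has the smaller of the two values of $\Psi$. So Lemma 1(a,b) gives $\Psi(W_{t+1})\le\Psi(W_t)-\varepsilon(1-\varepsilon)$.

Every $W_t$ is $\kappa$-Lipschitz, and $W_{t+1}\le W_t+\varepsilon\bar\ell(\cdot,x_t,y_t)$. Starting from $W_1(u_1)=0$, induction gives
$$W_{T+1}(u_T)\le\varepsilon\,\mathrm{Ramp}(U)+\kappa\,\mathrm{Len}(U).\tag{7}$$
A point mass at $u_T$ shows that $\Psi(W_{T+1})\ge-W_{T+1}(u_T)$. Hence, for any admissible noise,
$$\varepsilon(1-\varepsilon)\,\mathrm{Mist}(\mathrm{CAMA})\le\Psi(W_1)+\varepsilon\,\mathrm{Ramp}(U)+\kappa\,\mathrm{Len}(U).\tag{8}$$
Substituting Lemma 1(c) and $\kappa=4\Gamma/\varepsilon$ completes the proof. $\square$

For fixed $B$ and $D$, the choice $\varepsilon=K^{-1/3}$ gives a bound of the form $K+o(K)$, as in [12]. Since the ramp loss is at most 2, the bound also tolerates outliers of arbitrary size.

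We next show that no algorithm can pay much less than $\Gamma$ for a unit of movement.

**Theorem 2.** *If $B\ge1700\,n/\Gamma$, then for all $D,K\ge0$,*
$$M(B,D,K)\ge K+\frac{\Gamma D}{5100}-n-1.$$
*Half of this bound holds for the worst-case expected number of mistakes of any randomised algorithm.*

The adversary will also maintain a convex Lipschitz function $W$. It needs an instance along which the density $e^{-W}$ is spread out, and the definition of $\Gamma$ guarantees one.

**Lemma 2.** *Let $W$ be convex and $\kappa$-Lipschitz with $e^{-W}$ integrable, and let $z\sim e^{-W}$. Then $\operatorname{Var}(x\cdot z)\ge\Gamma^2/(16\kappa^2)$ for some $x\in\mathcal X$.*

*Proof.* By scaling, assume $\kappa=1$. Let $f$ be the density of the difference of two independent copies of $z$. It is even and log-concave, and $\ln f$ is 1-Lipschitz. So $f$ is nonincreasing along rays from the origin, and $f(v)\ge f(0)e^{-\|v\|}$.

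For $k\ge1$ and $v\ne0$, put
$$\rho_k(v)=\left(\frac k{f(0)}\int_0^\infty r^{k-1}f(rv)\,dr\right)^{1/k}.$$
Ball [3] proved that $1/\rho_k$ is a norm for every even log-concave density $f$. Call its unit ball $L_k$. Polar integration gives
$$\operatorname{vol}L_n=\frac1{f(0)},\qquad\int_{L_{n+2}}(x\cdot u)^2du=\frac1{f(0)}\int(x\cdot u)^2f(u)\,du=\frac{2\operatorname{Var}(x\cdot z)}{f(0)}.$$
If $\xi$ is a random variable with $\Pr[\xi>r]=f(rv)/f(0)$ for $r\ge0$, then $\rho_k(v)=(\mathbb E\xi^k)^{1/k}$. This is nondecreasing in $k$, so $L_n\subseteq L_{n+2}$. The average of $(x\cdot u)^2$ over $L_{n+2}$ is therefore at most $2\operatorname{Var}(x\cdot z)$.

The lower bound on $f$ gives $\rho_{n+2}(v)\ge((n+2)!)^{1/(n+2)}/\|v\|\ge n/(e\|v\|)$. Thus $(e/n)L_{n+2}$ contains $\mathcal B$. Using this body in (2) yields $\Gamma^2\le2e^2\max_{x\in\mathcal X}\operatorname{Var}(x\cdot z)$, and $2e^2<16$. $\square$

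The main step is to construct a mistake tree, in the sense of Littlestone [15], whose branches are explained by short paths.

**Lemma 3.** *Let $r=1700\,n/\Gamma$. There is a rule for choosing $n$ instances in $\mathcal X$, each depending on the preceding labels, such that for every label sequence some $U\in\mathcal U(r,r)$ has $\mathrm{Loss}(U)=0$.*

*Proof.* Choose $x_0\in\mathcal X$ with $\|x_0\|_*=X$, and choose $b$ with $\|b\|=1/X$ and $x_0\cdot b=1$. Then $|x\cdot b|\le1$ on $\mathcal X$. If $\Gamma\le24X$, present $x_0$ at every trial and take $u_t=y_tb$. The norms and the length are at most $2n/X\le r$.

Assume now that $\Gamma>24X$. Put $\kappa=\Gamma/68$ and $F=\{v:x_0\cdot v=0\}$. We first work in the hyperplane $F$ with thresholds, and later use the direction $b$ to remove the thresholds.

*A balanced question exists.* Let $W$ be convex and $\kappa$-Lipschitz on $F$, with $e^{-W}$ integrable over $F$, and let $v\sim e^{-W}$. We claim that there are $x\in\mathcal X$ and $\theta\in\mathbb R$ with
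$$\Pr[\,y(x\cdot v-\theta)\ge1\,]\ge1/4\qquad\text{for both }y=\pm1.\tag{9}$$
The projection $\Pi w=w-(x_0\cdot w)b$ onto $F$ has norm at most 2. Hence
$$\widetilde W(w)=W(\Pi w)+\kappa|x_0\cdot w|/X$$
is convex and $3\kappa$-Lipschitz on $\mathbb R^n$. A vector drawn from $e^{-\widetilde W}$ has the form $v+\zeta b$, where $\zeta$ is an independent Laplace variable of variance $2X^2/\kappa^2$. Lemma 2 gives an $x\in\mathcal X$ with
$$\operatorname{Var}(x\cdot v)\ge\frac{\Gamma^2}{144\kappa^2}-\frac{2X^2}{\kappa^2}\ge\frac{\Gamma^2}{288\kappa^2}\ge16.$$
The density of $x\cdot v$ is log-concave and so at most $1/4$. Its median $\theta$ satisfies (9).

*The questions.* Start with $W_1(v)=\kappa\|v\|$ on $F$. At step $t$, apply (9) to $W_t$ to get $(x_t,\theta_t)$. Given the label $y_t$, put
$$S_t=\{v\in F:y_t(x_t\cdot v-\theta_t)\ge1\},\qquad W_{t+1}(v)=\min_{v'\in S_t}\{W_t(v')+\kappa\|v-v'\|\}.$$
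The new function is convex, $\kappa$-Lipschitz and at least $W_t$, so the construction can continue. It agrees with $W_t$ on $S_t$. By (9), the integrals $Z_t=\int_Fe^{-W_t}$ therefore satisfy $Z_{t+1}\ge Z_t/4$.

*Every branch has a short path.* Fix the labels. Let $d$ be the least length of a path $0,v_1,\ldots,v_n$ with $v_t\in S_t$. By construction, $W_{n+1}(v)/\kappa$ is the least length of such a path continued to $v$. It is at least $\max\{d,\|v\|\}\ge(d+\|v\|)/2$. Consequently
$$4^{-n}Z_1\le Z_{n+1}\le e^{-\kappa d/2}\int_Fe^{-\kappa\|v\|/2}dv=e^{-\kappa d/2}\,2^{n-1}Z_1.$$
Thus $d\le(2n\ln8)/\kappa\le R$, where $R=283\,n/\Gamma$.

*Removing the thresholds.* The last bound holds for every label sequence. So at each step, both possible sets $S_t$ contain a point of norm at most $R$, which implies $|\theta_t|\le XR$. The instance we present and the corresponding target are
$$\tilde x_t=\frac13\Bigl(x_t-\Bigl(x_t\cdot b+\frac{\theta_t}{XR}\Bigr)x_0\Bigr),\qquad u_t=3(v_t+XR\,b),$$
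where $(v_t)$ is a shortest path for the final label sequence. Since $|x_t\cdot b+\theta_t/(XR)|\le2$, we have $\tilde x_t\in\mathcal X$. Since $x_0\cdot v_t=0$, we have $\tilde x_t\cdot u_t=x_t\cdot v_t-\theta_t$, so the loss is zero. Finally, $\|u_t\|\le6R\le r$ and $\mathrm{Len}(U)\le3R\le r$. $\square$

*Proof of Theorem 2.* Run the rule of Lemma 3 a total of $k=\lfloor D/(3r)\rfloor$ times. Passing from one run to the next adds at most $2r$ to the length, so the combined comparison sequence lies in $\mathcal U(B,D)$. Then present the instance $0$ another $\lfloor K\rfloor$ times, at hinge loss 1 each.

This gives $nk+\lfloor K\rfloor\ge\Gamma D/5100-n+K-1$ trials on which every label sequence is allowed. A deterministic algorithm can be contradicted on all of them. If the labels are fair coin tosses, a randomised algorithm errs on half of them in expectation. $\square$

Combining Theorem 2 with Theorem 1 for $\varepsilon=1/2$ gives our main conclusion.

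**Corollary 1.** *For every norm, every instance body, every $K\ge0$ and every $B\ge1700\,n/\Gamma$,*
$$\frac\Gamma{5100}\le\liminf_{D\to\infty}\frac{M(B,D,K)}D\le\limsup_{D\to\infty}\frac{M(B,D,K)}D\le32\,\Gamma.$$

We now turn to the efficient algorithm.

**Theorem 3.** *In cases (E) and (P), for every example sequence with instances in $\mathcal X$ and every $U$ with $\|u_1\|\le B$,*
$$\mathrm{Mist}(\mathrm{VORMA})\le15\,\mathrm{Loss}(U)+45\,G\,\mathrm{Len}(U)+15\,n\ln\Bigl(1+\frac{2\Lambda B}{\sqrt n}\Bigr)+5.$$

The measure of progress is now $\int e^{-V_t}$. It is a soft analogue of the volume of an enlarged version space, which Liu et al. [17] use for a fixed target. We need the standard facts about infimal convolution that $V_t$ is convex and differentiable, and that
$$\nabla V_t(a)=\nabla\psi(a-v_t(a))\in\partial W_t(v_t(a)).\tag{10}$$
The step $\mathrm{Lip}_\kappa$ can undo the effect of a new loss only where this gradient is large. The next lemma shows that this is rare.

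**Lemma 4.** *If $a\sim e^{-V_t}$, then $\mathbb E\|\nabla V_t(a)\|_*^2\le G^2$.*

*Proof.* Write $V=V_t$. Its gradient is bounded and $e^{-V}$ decays exponentially, so we may integrate by parts.

In case (E), $V-\psi$ is an infimum of affine functions and hence concave. As $V$ is also convex, $\nabla V$ is Lipschitz and $\nabla^2V\preceq Q$ almost everywhere. Thus $\mathbb E\|\nabla V\|_2^2=\mathbb E\operatorname{tr}\nabla^2V\le\operatorname{tr}Q$.

In case (P), we have $\|\nabla\psi\|_p^2=2\Lambda^2\psi$. Let $a_*$ minimise $V$. Since $W_t\ge V\ge V(a_*)$,
$$\psi(a-v_t(a))\le V(a)-V(a_*)\le\nabla V(a)\cdot(a-a_*).$$
The last expression has expectation $n$. By (10), $\mathbb E\|\nabla V\|_p^2\le2\Lambda^2n$. $\square$

*Proof of Theorem 3.* Put $Z_t=\int e^{-V_t}$. Since $W_t$ is a $\kappa$-Lipschitz function below $W_t+\ell$, we have $W_{t+1}\ge W_t$ and $V_{t+1}\ge V_t$.

Suppose trial $t$ is a mistake. For a centre $a$, write $v=v_t(a)$ and $g=\nabla V_t(a)$. By the prediction rule, Lemma 4 and Markov's inequality, the conditions
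$$y_tv\cdot x_t\le0.1,\qquad\|g\|_*\le2G$$
hold together with probability at least $0.45-0.25=0.2$. Fix such an $a$. By (10), the affine function
$$u\mapsto W_t(v)+g\cdot(u-v)+1-y_tu\cdot x_t$$
lies below $W_t+\ell(\cdot,x_t,y_t)$. Its slope has dual norm at most $2G+X\le\kappa$, so it also lies below $W_{t+1}$. With $s=y_tx_t\cdot(u-v)$, inequality (5) gives
$$\psi(a-u)\ge\psi(a-v)-g\cdot(u-v)+s^2/2.$$
Adding the two lower bounds, we get for every $u$
$$W_{t+1}(u)+\psi(a-u)\ge V_t(a)+0.9-s+s^2/2\ge V_t(a)+0.4.$$
Hence each mistake gives $Z_{t+1}\le(1-0.2(1-e^{-0.4}))Z_t\le e^{-1/15}Z_t$.

It remains to compare $Z_1$ and $Z_{T+1}$ with $Z_\psi=\int e^{-\psi}$. We have $V_{T+1}(a)\le W_{T+1}(u_T)+\psi(a-u_T)$, so the argument for (7) gives
$$Z_{T+1}\ge Z_\psi\exp(-\mathrm{Loss}(U)-\kappa\,\mathrm{Len}(U)).$$

Outside $B\mathcal B$, every subgradient of $W_1$ has dual norm $\kappa>2G$. By (10) and Lemma 4, $\|v_1(a)\|\le B$ with probability at least $3/4$. For these centres, $V_1(a)\ge\frac12\max\{0,N(a)-\Lambda B\}^2$. Let $\omega$ be the volume of the unit ball of $N$, and let $\Pr[\xi>s]=e^{-s^2/2}$ for $s\ge0$. Then
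$$\tfrac34Z_1\le\omega\,\mathbb E(\Lambda B+\xi)^n,\qquad Z_\psi=\omega\,\mathbb E\xi^n.$$
Since $\mathbb E\xi^n\ge(n/e)^{n/2}$, Minkowski's inequality gives $Z_1/Z_\psi\le\frac43(1+2\Lambda B/\sqrt n)^n$. The number of mistakes is at most $15\ln(Z_1/Z_{T+1})$, and the claim follows. $\square$

## 5 Examples and Consequences

We first evaluate $\Gamma$. Recall that the *volume ratio* of $\mathcal B$ is $\mathrm{vr}(\mathcal B)=(\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal E)^{1/n}$, where $\mathcal E$ is the ellipsoid of largest volume inside $\mathcal B$. A norm has *enough symmetries* if only multiples of the identity commute with all its linear isometries.

**Theorem 4.**

*(a) Let $\|\cdot\|$ be Euclidean. Let $G_*$ be the infimum of $(\operatorname{tr}Q)^{1/2}$ over the matrices $Q$ allowed in case (E). Then $G_*/\sqrt3\le\Gamma\le6G_*$.*

*(b) Let $\mathcal X$ be the unit ball of $\|\cdot\|_*$. Then $\Gamma\ge\sqrt{n/2}\;\mathrm{vr}(\mathcal B)$. If the norm has enough symmetries, then also $\Gamma\le C\sqrt n\;\mathrm{vr}(\mathcal B)$ for a universal $C$.*

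*(c) Let $\|\cdot\|=\|\cdot\|_q$ with $1\le q\le2$, and let $\mathcal X$ be the unit $p$-norm ball. Then $\sqrt{n/2}\le\Gamma\le\sqrt{3n}$.*

*Proof.* (a) Take an allowed $Q$ and work in its eigenbasis, with eigenvalues $\sigma_i^2$. The function $W(u)=\sum_i\sigma_i|u_i|/(\operatorname{tr}Q)^{1/2}$ is convex and 1-Lipschitz. A vector $z\sim e^{-W}$ has covariance $2(\operatorname{tr}Q)Q^{-1}$, so Lemma 2 gives $\Gamma^2\le32\operatorname{tr}Q$.

Conversely, take a body $L\supseteq\mathcal B$, put $W=\|\cdot\|_L$, and let $z\sim e^{-W}$ have covariance $\Sigma$. In the eigenbasis of $\Sigma$, integration by parts and the Cauchy–Schwarz inequality give
$$1=(\mathbb E\,z_i\partial_iW)^2\le\Sigma_{ii}\,\mathbb E(\partial_iW)^2.$$
So $\operatorname{tr}\Sigma^{-1}\le\mathbb E\|\nabla W\|_2^2\le1$. With $s^2=\max_{x\in\mathcal X}x^\top\Sigma x$, the matrix $Q=s^2\Sigma^{-1}$ is allowed and has trace at most $s^2$. Now apply (4) and take the infimum over $L$.

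(b) A linear change of coordinates, applied dually to the instances, does not affect $\Gamma$. So assume $\mathcal E=\mathcal B_2$, which implies $\mathcal X\subseteq\mathcal B_2$. By John's theorem [11], there are $x_i\in\mathcal X$ and $c_i>0$ with $\sum_ic_ix_ix_i^\top$ equal to the identity and $\sum_ic_i=n$. Hence for any body $L$, the average of some $(x_i\cdot u)^2$ over $L$ is at least $1/n$ times that of $\|u\|_2^2$. By (3), $\Gamma\ge n\,\mathrm{vr}(\mathcal B)/\sqrt{n+2}$, which gives the lower bound.

The isometries preserve $\mathcal E$, so they are orthogonal and commute with the covariance matrix of the uniform distribution on $\mathcal B$. With enough symmetries, that matrix is $\sigma^2$ times the identity. The slicing theorem of Klartag and Lehec [13] states that the covariance matrix $\Sigma$ of any convex body $L$ satisfies $(\det\Sigma)^{1/n}\le C'(\operatorname{vol}L)^{2/n}$ for a universal $C'$. Since $(\operatorname{vol}\mathcal B_2)^{1/n}=O(n^{-1/2})$, we get $\Gamma\le n\sigma=O(\sqrt n\,\mathrm{vr}(\mathcal B))$.

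(c) The lower bound follows from (b). For $u$ uniform on $\mathcal B$, the coordinates are uncorrelated, and $|u_1|^q$ has the beta distribution with parameters $1/q$ and $1+(n-1)/q$. Thus
$$\mathbb E|u_1|^{2q}=\frac{1+q}{(n+q)(n+2q)}\le\frac3{n^2},$$
and $\mathbb Eu_1^2\le3n^{-2/q}$. As $\|x\|_2^2\le n^{1-2/p}$ on $\mathcal X$, we have $\mathbb E(x\cdot u)^2\le3/n$. Take $L=\mathcal B$ in (2). $\square$

By part (a), VORMA with a near-optimal $Q$ pays the optimal cost, up to a universal constant, for Euclidean movement and any instance body. The cost is the root of the sum of squared semi-axes of the best ellipsoid containing the instances, which can stay bounded as $n$ grows. By part (c), VORMA is within $O(\sqrt p)$ of the optimal cost in the $p$-norm setting. Part (b) shows that no dual pair of norms has a cost of smaller order than $\sqrt n$, and that targets measured in the maximum norm cost $\Theta(n)$.

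In the setting of [12] we can also cover small values of $B$.

**Theorem 5.** *In the setting of Theorem 4(c), let $B\ge16$ and put*
$$M_*=K+n\ln(1+B^2/n)+D\min\{B,\sqrt n\}.$$
*There are universal constants $c,C>0$ such that $M(B,D,K)\ge cM_*$ always, $M(B,D,K)\le CM_*$ if $B\ge\sqrt n$, and $M(B,D,K)\le CpM_*$ if $B<\sqrt n$.*

*Proof.* For $B\ge\sqrt n$, the upper bound follows from Theorem 1 with $\varepsilon=1/2$ and Theorem 4(c). For $B<\sqrt n$ it follows from (1), because $B^2\le n\log_2(1+B^2/n)$.

For the lower bound, let $k$ be the largest power of two not exceeding $\min\{n-1,B^2/256\}$. Then $k\ge\min\{n,B^2\}/512$. Let $h_1,\ldots,h_k$ be the rows of a Hadamard matrix of order $k$. For an integer $m\ge1$, put $R=2^{m+2}$. Given $s\in\{4,8,\ldots,R\}^k$ and $0\le\theta\le R$, define on the first $k+1$ coordinates
$$u=\Bigl(k^{-1/q}\sum_js_jh_j,\ R\Bigr),\qquad x=\tfrac12\bigl(k^{-1/p}h_i,\ -\theta/R\bigr).$$
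Then $\|x\|_p\le1$, $\|u\|_q\le8\sqrt k\,2^m$ and $u\cdot x=(s_i-\theta)/2$. Binary search for each $s_i$, with thresholds congruent to 2 modulo 4, forces $km$ mistakes with a fixed target and zero loss.

The choice $m=\lfloor\log_2(B/(8\sqrt k))\rfloor\ge1$ gives $\Omega(n\ln(1+B^2/n))$ mistakes. With $m=1$, the search can be restarted after a move of length at most $32\sqrt k$, which gives at least $D\sqrt k/32$ mistakes. Zero instances give $\lfloor K\rfloor$ mistakes. The largest of these three bounds is $\Omega(M_*)$. $\square$

Thus, for fixed $p$, bound (1) is optimal up to $B$ of order $\sqrt n$. Beyond that point its movement term is too large by a factor of order $B/\sqrt n$.

The experiments in [12] compare drifting with switching targets. The following example shows that drifting can be harder by an unbounded factor, which explains the form of Lemma 3. Let $\|u\|=\max_ii|u_i|$, and let $\mathcal X$ be the unit 1-norm ball.

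Suppose first that the target jumps a distance at most $r$ from a known position and then stays fixed. Round each coordinate of the jump towards zero to an integer. This changes every margin by less than 1 and so preserves all labels. With $k=\min\{n,\lfloor r\rfloor\}$, there are at most $\prod_{i\le k}(3r/i)\le e^{3r}$ rounded jumps. The Halving algorithm [15] therefore makes at most $5r$ mistakes.

A drifting target can instead move every coordinate $i$ at speed $1/i$ simultaneously, and so choose a fresh value $u_i=\pm1$ after every $2i$ units of distance. Presenting the $i$th basis vector at these moments forces $\sum_i\lfloor D/(2i)\rfloor\ge(D/2)\ln n-n$ mistakes.

We finish with the connection to privacy. Call a randomised map $\mathcal M:\mathbb R^n\to\mathbb R^n$ *private* if
$$\Pr[\mathcal M(u)\in S]\le e^{\|u-u'\|}\Pr[\mathcal M(u')\in S]$$
for all $u,u'$ and measurable $S$. This is the metric form of pure differential privacy, with sensitivity body $\mathcal B$. The *error* of $\mathcal M$ is the supremum of $\mathbb E|x\cdot(\mathcal M(u)-u)|$ over $u\in\mathbb R^n$ and queries $x\in\mathcal X$.

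**Corollary 2.** *The cost per unit movement in Corollary 1 is within universal constant factors of the infimum of the errors of private maps.*

*Proof.* Adding noise $z\sim e^{-\|\cdot\|_L}$ with $L\supseteq\mathcal B$ is private. By (4), the infimum is at most $\sqrt3\,\Gamma$.

Conversely, let $\mathcal M$ be private with error less than $s$. We pass to additive noise by averaging over inputs, following Bhaskara et al. [5]. Draw $w\sim e^{-\|\cdot\|}$ and put $z_0=\mathcal M(w)-w$. Replacing $w$ by $w+v$ changes the density of $w$, and the distribution of $\mathcal M(w)$, by a factor of at most $e^{\|v\|}$ each. So
$$\Pr[z_0\in S+v]\le e^{2\|v\|}\Pr[z_0\in S].$$
Add an independent vector uniform on a sufficiently small ball. The result $z$ has a positive density with 2-Lipschitz logarithm, and $\mathbb E|x\cdot z|\le s$ on $\mathcal X$.

Hence $z/(4s)$ is $(8s,1/2)$-admissible. By (8) and Lemma 1(c), $M(B,D,0)\le32s(B+D)$. Corollary 1 now gives $32s\ge\Gamma/5100$. $\square$

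Two questions remain open. We do not know whether the cost $O(\Gamma)$ can be attained in polynomial time for every norm. For general norms, we have also not determined the cost when $B$ is much smaller than $n/\Gamma$.
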